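# Predictive Modular Classification with Infinitely Many Modules: Necessary and Sufficient Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kehagias and Petridis proved that, for an ergodic square integrable time series, the Gaussian posterior over a finite bank of predictors concentrates on the best ones. We determine exactly when this remains true for all countable banks. The criterion is the convergence of a single series, and no mixing or smoothness is assumed. For priors that decay regularly, it is reduced to explicit necessary and sufficient conditions on the prediction error. For example, under independent innovations the prior $\exp(-k^\gamma)$, $\gamma<1$, works if and only if the innovations have a moment of order $2/\gamma$. Finally, the variance parameter is allowed to grow with time. We find exactly those growth rates which identify the conditional mean for every bank and every prior that gives it positive mass.

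## 1 Introduction

Suppose that a time series $y_1,y_2,\dots$ must be attributed to one of several sources, and that a predictor is available for each. The predictive modular neural network (PREMONN) of Kehagias & Petridis (1997) treats the prediction errors as if they were Gaussian and weights the predictors by Bayes' rule. Their Theorem 1 states that, for an ergodic square integrable series and a *finite* bank of measurable square integrable predictors, the weight of the best predictors tends to one. The errors need not be Gaussian, and the prior is irrelevant.

The natural bank is often infinite. It may consist, for example, of all networks with rational weights, of every size and input length. Each poor predictor is still eliminated, but the poor predictors together need not be.

Several lines of work bear on this question.

- For a correctly specified countable model, convergence follows from Doob (1949).
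- For independent data, sufficient conditions under misspecification were given by Berk (1966) and Kleijn & van der Vaart (2006). Summability conditions of the type $\sum_k\pi_k^\alpha<\infty$ on the prior appear in Barron & Cover (1991), Walker (2004) and Zhang (2006). Grünwald & Mehta (2020) allow heavy tails by using a suitable learning rate and further conditions on the losses.
- For dependent data, the closest results are those of Shalizi (2009) and Mildner (2026), who also gives a counterexample to Shalizi's rate theorem. Both require control of the empirical losses over a growing sieve of models. McGoff, Mukherjee & Nobel (2022) assume only ergodicity of the data, but need a compact, continuously parametrized family.
- On the negative side, Grünwald & Langford (2007) construct an inconsistent countable classification model. Grünwald & van Ommen (2017) observe inconsistency experimentally when only the noise is misspecified.

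These works give sufficient conditions or particular counterexamples. Shalizi remarks that conditions on the prior alone do not seem able to ensure convergence under misspecification. We settle this question for the PREMONN recursion: for each series, we characterize the priors that work for *every* countable bank. To our knowledge, both the characterization and its positive half for heavy-tailed dependent errors are new.

Section 2 fixes the setting. Section 3 gives the general criterion, and Section 4 its explicit form. Section 5 treats a modified decision module that needs no condition on the tails of the prior. Section 6 summarizes the results and their limits. The proofs are in the Appendix.

## 2 Bayesian Time Series Classification

Let $\{y_t\}_{t\in\mathbb Z}$ be a real time series and put $\mathcal F_t\doteq\sigma(y_s:s\le t)$. We write $E_t$ and $P_t$ for expectation and probability given $\mathcal F_t$. A *bank* is a finite or countable list of modules

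$$y_t^k=f_k(y_{t-1},\dots,y_{t-N_k}),\qquad k=1,2,\dots$$

The initial values that a module requires are taken as given. Its error is $e_t^k\doteq y_t-y_t^k$, and its risk is $R_k\doteq E|e_t^k|^2$. Starting from a prior $p_0^k=\pi_k$, the posterior is updated by

$$p_t^k=\frac{p_{t-1}^k\exp(-|e_t^k|^2/2\sigma^2)}{\sum_j p_{t-1}^j\exp(-|e_t^j|^2/2\sigma^2)}.\tag{1}$$

The variance $\sigma^2$ is common to all modules. We make the following assumptions.

**A1** $\{y_t\}$ is stationary, ergodic and square integrable. It is not periodic.

**A2** Every $f_k$ is measurable and every $y_t^k$ is square integrable.

**A3** $\pi_k>0$ for every $k$.

Periodic series are excluded only for the sake of the necessity statements.

Let $\mathcal K_0$ be the set of modules of minimum risk and $\mathcal K_1$ its complement. The conclusion we seek is

$$\lim_{t\to\infty}\sum_{k\in\mathcal K_0}p_t^k=1\quad\text{with prob. }1.\tag{2}$$

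This requires a best module to exist, and we give such a module the label 1. Fix the series, module 1 and $\sigma$. The prior $\pi$ is called **consistent** if (2) holds for every choice of the remaining modules that satisfies **A2** and $R_k\ge R_1$.

## 3 Infinitely Many Prediction Modules

Define

$$w_t\doteq e_t^1/\sigma,\qquad x_k\doteq\log(1/\pi_k),\qquad D(a,w)\doteq aw-a^2/2.$$

A *strategy* is a sequence $g=(g_t)_{t\ge1}$ of real random variables, called bets, with $g_t$ measurable with respect to $\mathcal F_{t-1}$. Its *gain* is $S_n(g)\doteq\sum_{t=1}^nD(g_t,w_t)$. Module $k$ defines the strategy $g_t^k=(y_t^k-y_t^1)/\sigma$, and (1) gives

$$\frac{p_n^k}{p_n^1}=\frac{\pi_k}{\pi_1}\,e^{S_n(g^k)}.\tag{3}$$

In the manner of Dubins & Savage (1965a), consider the best chance of ever gaining more than $x$:

$$u(x)\doteq\sup_g P\Big(\sup_{n\ge0}S_n(g)>x\Big).\tag{4}$$

This function depends on neither the prior nor the modules $k\ge2$.

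**Theorem 1** *Under* **A1–A3**, *the prior is consistent if and only if*

$$\sum_k u(x_k)<\infty.\tag{5}$$

*If (5) fails, there is a bank with $R_k\ge R_1+k$ for all $k\ge2$ such that $\liminf_t p_t^1=0$ with prob. 1.*

For a finite bank (5) is automatic, and we recover the theorem of Kehagias and Petridis for the recursion (1). For independent standard Gaussian innovations $u(x)\le e^{-x}$, so every prior is consistent, in agreement with Doob's theorem.

When (5) fails, the failure is not caused by near ties. In the bank of the theorem, for every $r$, the total posterior of the modules with $R_k\le r$ has lower limit zero.

## 4 Noise and Prior Probabilities

We now express (5) through the conditional law of a single error. Put

$$v\doteq\operatorname{ess\,sup}E_0w_1^2,\qquad M(\lambda)\doteq\operatorname{ess\,sup}E_0e^{\lambda w_1},$$

$$Q(z)\doteq\operatorname{ess\,sup}P_0(w_1^2>2z),\qquad Q^*(x)\doteq\sup_{z\ge x}\frac zx\,Q(z).$$

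Let $\nu(x)\doteq\#\{k:x_k\le x\}$. A prior on an infinite bank is *regular* if $\log\nu(x)-\psi(x)$ is bounded for large $x$, for some continuous, concave, nondecreasing $\psi$ on $[0,\infty)$ with $\psi(0)=0$. Its *exponent* is $\alpha\doteq\lim_{x\to\infty}\psi(x)/x$.

**Theorem 2** *Assume* **A1–A3**, *and let the bank be infinite. A regular prior with exponent $\alpha$ is consistent if and only if the following conditions hold.*

**B1** $E_0w_1=0$ *with prob. 1, and* $v<\infty$.

**B2** $\sum_kQ^*(x_k)<\infty$.

**B3** *If $\alpha>0$, then $\alpha v<1$ and $M(\lambda)<e^{\lambda^2/(2\alpha)}$ for all $\lambda\ne0$.*

*Conditions* **B1** *and* **B2** *are necessary for irregular priors too. If $e^{\psi(x)}/x^q$ is eventually nondecreasing for some $q>1$, then $Q^*$ may be replaced by $Q$ in* **B2**.

Condition **B1** shows when finiteness of the bank is indispensable. If the best module is not the conditional mean, no prior on an infinite bank is consistent. The same is true if the conditional variance is unbounded, as in a Gaussian ARCH series. With $Q$ in place of $Q^*$, condition **B2** limits the chance that one outlier repays the prior handicap of a module. A strict inequality like that in **B3** occurs in a different problem in Bobkov, Chistyakov & Götze (2019).

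**Corollary 1** *Assume* **A1–A3**. *Suppose that $w_t$ is independent of $\mathcal F_{t-1}$ and distributed as a zero-mean variable $w$. Then the following table holds.*

| $\pi_k$ proportional to | Consistent if and only if |
|---|---|
| $\exp(-k^\gamma)$, $\gamma>1$ | always |
| $\exp(-ck)$, $c>0$ | $\int_1^\infty x^{-1}\sup_{z\ge x}\{zP(w^2>z)\}\,dx<\infty$ |
| $\exp(-k^\gamma)$, $0<\gamma<1$ | $E(w^2)^{1/\gamma}<\infty$ |
| $\exp(-(\log k)^r)$, $r>1$ | $E\exp((w^2/2)^{1/r})<\infty$ |
| $k^{-c}$, $c>1$ | $Ee^{w^2/(2c)}<\infty$, $Ew^2<c$, and $Ee^{\lambda w}<e^{c\lambda^2/2}$ for all $\lambda\ne0$ |

**Corollary 2** *A prior, regular or not, is consistent whenever* **A1–A3** *and* **B1** *hold if and only if $\sum_{k\ge2}1/\log(1/\pi_k)<\infty$. If this sum diverges, consistency fails for some i.i.d. series whose mean is predicted by module 1 and whose variance is exactly $\sigma^2$.*

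Thus even $\pi_k=2^{-k}$ decays too slowly when only second moments are known.

## 5 Decision Module with Growing Variance

A small change of the decision module removes all the conditions on tails and on the conditional variance. It also permits uncountable banks.

Let the modules be indexed by a probability space $(\Theta,\pi)$, with $y_t^\theta$ jointly measurable in $\theta$ and the data. Given $0<\sigma_1\le\sigma_2\le\cdots$, set $p_0=\pi$ and

$$p_t(d\theta)\propto\exp\big(-|y_t-y_t^\theta|^2/2\sigma_t^2\big)\,p_{t-1}(d\theta).\tag{6}$$

Let $\Theta_0\doteq\{\theta:y_1^\theta=E_0y_1\text{ with prob. }1\}$. When it is not empty, this is the set of modules of minimum risk.

**Theorem 3** *Suppose that the variances satisfy*

**C1** $\sum_t\sigma_t^{-2}=\infty$,

**C2** $\inf_t\sigma_t^2/t>0$.

*Then $p_t(\Theta_0)\to1$ with prob. 1 whenever* **A1** *and* **A2** *hold and $\pi(\Theta_0)>0$.*

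*Conversely, suppose that* **C1** *or* **C2** *fails. Then for every strictly positive prior on $\{1,2,\dots\}$ there are a series and a bank, satisfying* **A1** *and* **A2** *and with $\Theta_0=\{1\}$, such that with prob. 1 the posterior $p_t(\Theta_0)$ does not tend to 1.*

Reducing the learning rate is a known remedy for misspecification (Zhang, 2006; Grünwald & van Ommen, 2017). Theorem 3 gives the exact range of schedules under ergodicity alone. In particular, the single choice $\sigma_t^2=t$ serves all these series, banks and priors.

## 6 Conclusions

1. The finite bank theorem extends to all countable banks exactly when (5) holds.
2. For regular priors this is equivalent to **B1–B3**. The dependence structure of the series enters only through the one-step conditional law of the error.
3. If the prior gives positive mass to the conditional mean, a linearly growing variance suffices for arbitrary banks, and sublinear growth does not.

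Our necessity statements concern all banks at once, and the counterexamples use modules of unrestricted input length. A particular bank may converge although (5) fails, and the sieve and compactness results cited in Section 1 remain useful there. We have not found an explicit form of (5) for every irregular prior, and we have not treated source switching.

## A Appendix

We work on the sequence space, with shift $T$. Besides the Ergodic Theorem, we use four standard facts.

- *Ville's inequality.* A nonnegative supermartingale satisfies $P(\sup_nX_n\ge c)\le EX_0/c$.
- *Lévy's Borel–Cantelli lemma.* If events $A_k$ are adapted to a filtration $\mathcal G_k$ and $\sum_kP(A_k\mid\mathcal G_{k-1})=\infty$ with prob. 1, then infinitely many $A_k$ occur with prob. 1.
- *Hoeffding's lemma.* A centered variable $X$ with values in an interval of length $l$ has $Ee^{\lambda X}\le e^{\lambda^2l^2/8}$.
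- *The invariance principle* (Billingsley, 1968, Theorem 23.1). For stationary ergodic martingale differences $X_t$ with variance $\kappa^2\in(0,\infty)$, the process $n^{-1/2}\sum_{t\le ns}X_t$ converges in law, on bounded intervals, to $\kappa$ times a Brownian motion.

Conditional expectations of functions of $w_t$ are computed from a regular conditional law. The functions $u$, $Q$ and $Q^*$ are nonincreasing and right continuous. Hence, with prob. 1, $P_{t-1}(w_t^2>2z)\le Q(z)$ for all $z$ at once.

A *visit* to $B\in\mathcal F_0$ is a time $s$ with $T^s\omega\in B$. If $P(B)>0$, there are arbitrarily late visits with prob. 1. To bet *after* a visit $s$ means to bet at time $s+1$. All unspecified bets are zero.

Let $x\ge0$ and $0<c<u(x)$. Stop a nearly optimal strategy when its gain first exceeds $x$. This gives a strategy $h$, an integer $L\ge1$ and a set $B\in\mathcal F_0$ of positive probability such that

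$$P_0(S_L(h)>x)>c\quad\text{on }B.$$

We call $(h,L,B)$ a *trial* for $(x,c)$. To play it at a stopping time $s$ that is a visit to $B$, bet $h_j\circ T^s$ at time $s+j$ for $1\le j\le L$. By stationarity, the trial gains more than $x$ with probability at least $c$ given $\mathcal F_s$. Playing two trials in succession shows that

$$u(x+x')\ge u(x)u(x'),\qquad x,x'\ge0.\tag{7}$$

**Proof of Theorem 1:** *Sufficiency.* For $k\in\mathcal K_1$, the Ergodic Theorem gives $S_n(g^k)/n\to-(R_k-R_1)/2\sigma^2<0$. By (3), it is therefore enough to show that

$$Z_m\doteq\sup_n\sum_{k>m}\pi_ke^{S_n(g^k)}\to0\quad\text{with prob. 1 as }m\to\infty.\tag{8}$$

Suppose first that $u(s)\le e^{-s}$ for all $s>0$. Then $Ee^{\gamma\sup_nS_n(g)}\le1/(1-\gamma)$ for every strategy and every $\gamma\in(0,1)$.

If $E_0e^{\gamma D(a,w_1)}\ge1+\delta>1$ on a set of positive probability, bet $a$ after each of the first $n$ visits to that set. The total gain $\Gamma$ has $Ee^{\gamma\Gamma}\ge(1+\delta)^n$, which is impossible for large $n$. So with prob. 1, $E_0e^{\gamma D(a,w_1)}\le1$ for all rational $a$ and all rational $\gamma\in(0,1)$. Fatou's lemma extends this to $\gamma=1$ and all real $a$.

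Each $e^{S_n(g^k)}$ is thus a supermartingale, and Ville's inequality gives $P(Z_m>\epsilon)\le\epsilon^{-1}\sum_{k>m}\pi_k$. Since $Z_m$ is monotone, (8) follows.

Otherwise $c\doteq u(s_0)=e^{-\gamma s_0}$ for some $s_0>0$ and $\gamma\in[0,1)$. By (7), $u(s)\ge ce^{-\gamma s}$ for all $s\ge0$. Consequently

$$u(x-s)\le c^{-1}e^{\gamma s}u(x),\qquad x,s\ge0.$$

For $s\le x$ this follows from (7), and for $s>x$ the right side is at least 1. With $W_k\doteq\sup_nS_n(g^k)$ we obtain

$$E\min(1,\pi_ke^{W_k})=\int_0^\infty e^{-s}P(W_k>x_k-s)\,ds\le\frac{u(x_k)}{c(1-\gamma)}.$$

By (5), $\sum_k\min(1,\pi_ke^{W_k})<\infty$ with prob. 1, which implies (8).

*Necessity.* We turn trials into modules by starting them at rare markers. Tower constructions of this kind are a standard source of counterexamples under ergodicity (Krengel, 1978; Nobel, 1999).

First, $\mathcal F_0$ has no atoms. By recurrence, a past of positive probability would be periodic, say with period $m$. The events $\{y_s=y_{s-m}\ \forall s\le t\}$ decrease in $t$ and would all have the same positive probability. Their intersection is invariant, so the series would be periodic. It follows that there are events of arbitrarily small positive probability depending on finitely many of $y_0,y_{-1},\dots$.

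Suppose (5) fails. Then the bank is infinite, $x_k\to\infty$, and $u>0$ everywhere. By (7), $\sum_ku(x_k+b)=\infty$ for every $b\ge0$. Choose $0\le b_k\to\infty$ so slowly that $c_k\doteq u(x_k+b_k)/2$ has infinite sum. For $k\ge2$, let $(h^k,L_k,B_k)$ be a trial for $(x_k+b_k,c_k)$.

We construct finite stopping times $0=r_1<r_2<\cdots$. Given $r_{k-1}$, choose $m$ with $P(r_{k-1}>m)\le2^{-k}$. Then choose $B'\subset B_k$ in $\mathcal F_0$ with

$$0<P(B')\le2^{-k}/(m+L_k+1).$$

Let $C_k\in\mathcal F_0$ be the event that time $0$ is a visit to $B'$ and times $-L_k,\dots,-1$ are not. Then $P(C_k)>0$. Otherwise successive visits to $B'$ would be at most $L_k$ apart, forcing $P(B')\ge1/L_k$.

Visits to $C_k$ are more than $L_k$ apart, so the trial can be played at every one of them. This gives the stationary strategy

$$G_t^k\doteq\sum_{j=1}^{L_k}(1_{C_k}h_j^k)\circ T^{t-j}=G_1^k\circ T^{t-1}.$$

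Let $s_k$ be the first visit to $C_k$ at or after $r_{k-1}$, and put $r_k\doteq s_k+L_k$.

The event that the trial played at $s_k$ gains more than $x_k+b_k$ belongs to $\mathcal F_{r_k}$. Given $\mathcal F_{r_{k-1}}$, it has probability at least $c_k$. By Lévy's lemma, infinitely many of these events occur.

Outside an event of probability $2^{1-k}$, we have $r_{k-1}\le m$ and there is no visit to $C_k$ in $[-L_k,m]$. In that case $G_t^k=0$ for $1\le t\le s_k$. Hence, with prob. 1,

$$S_{r_k}(G^k)>x_k+b_k\quad\text{for infinitely many }k.\tag{9}$$

It remains to obtain finite input lengths and large risks. Choose $n_k$ with $P(r_k>n_k)\le2^{-k}$. The variable $G_1^k$ is a limit in probability of bounded functions of finitely many of $y_0,y_{-1},\dots$. We may also make the $L^2$ norms of these functions as large as we wish. To do so, change each to a large constant on an event of small positive probability that depends on finitely many of these coordinates.

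So there is such a function $g_1^k$ for which $g_t^k\doteq g_1^k\circ T^{t-1}$ satisfies

$$P\Big(\max_{n\le n_k}|S_n(g^k)-S_n(G^k)|>1\Big)\le2^{-k},$$

and for which the module $y_t^k\doteq y_t^1+\sigma g_t^k$ has $R_k\ge R_1+k$. This bank satisfies **A2** and has $\mathcal K_0=\{1\}$. By (3), (9) and the Borel–Cantelli lemma, with prob. 1 we have $p_{r_k}^1\le e^{1-b_k}$ for infinitely many $k$. •

Theorem 2 needs three lemmas. If $v=0$, then $u$ and $Q$ vanish on $[0,\infty)$ and the theorem is trivial, so we assume $v>0$.

The first bound in Lemma 1, and the reciprocal function used to prove it, come from Dubins & Savage (1965b). We retain the drift term in that argument in order to control the overshoot.

**Lemma 1** *Assume* **B1**. *For any strategy and any $A>0$, let $\tau\doteq\inf\{n:S_n>A\}$. Then*

$$P(\tau<\infty)\le\frac{2v}{2v+A},\qquad P(\tau<\infty,\ S_\tau>A+r)\le8Q^*(r)\quad(r\ge4v).$$

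*The same bounds hold conditionally for the gains made after any stopping time.*

**Proof:** For $\ell\ge r>0$ and real $X$,

$$\frac1{\max(r,\ell-X)}\le\frac1\ell+\frac X{\ell^2}+\frac{X^2}{\ell^2r}.\tag{10}$$

For $X\le\ell-r$ this follows from $\frac1{\ell-X}=\frac1\ell+\frac X{\ell^2}+\frac{X^2}{\ell^2(\ell-X)}$. For larger $X$ the left side is constant and the right side increases.

Put $V_n\doteq1/(r+(A-S_n)^+)$. On $\{\tau\ge t\}$, put $\ell_t\doteq r+A-S_{t-1}+g_t^2/2$. On this event $V_t=1/\max(r,\ell_t-g_tw_t)$ and $V_{t-1}-1/\ell_t\ge g_t^2/(2\ell_t^2)$. So (10) gives

$$E_{t-1}V_t\le V_{t-1}-\Big(\frac12-\frac vr\Big)\frac{g_t^2}{\ell_t^2}.\tag{11}$$

For $r=2v$, the process $V_{n\wedge\tau}$ is a supermartingale with $V_0=1/(r+A)$ and $V_\tau=1/r$. This gives the first bound.

For $r\ge4v$, summing (11) gives $E\sum_{t\le\tau}g_t^2/\ell_t^2\le4/r$. On $\{\tau\ge t\}$, the event $S_t>A+r$ means $g_tw_t>\ell_t$. It requires $g_t\ne0$ and $w_t^2>2z$, where $z\doteq\ell_t^2/(2g_t^2)$. Here $z\ge r$, because $\ell_t\ge r+g_t^2/2\ge\sqrt{2r}\,|g_t|$. The conditional probability of the event is therefore at most

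$$Q(z)\le rQ^*(r)/z=2rQ^*(r)\,g_t^2/\ell_t^2.$$

Summing over $t$ gives the second bound. Only one-step conditional estimates were used, so the argument may be started at any stopping time. •

**Lemma 2**

*(i) If $P(E_0w_1\ne0)>0$, then $u\equiv1$.*

*(ii) If $E_0w_1=0$ with prob. 1, then $u(x)\ge e^{-x/v}$ for $x\ge0$. This includes the case $v=\infty$.*

*(iii) Under* **B1**, *$Q^*(x)\le48\,u(x)$ for $x\ge8v$.*

**Proof:** (i) The strategy $g_t=E_{t-1}w_t$ has $S_n/n\to Eg_1^2/2>0$.

(ii) Take $0<v'<v$, let $B=\{E_0w_1^2>v'\}$, and bet $\epsilon$ after every visit to $B$. Let $\epsilon\to0$. By the invariance principle and the Ergodic Theorem, $S_{\lfloor s/\epsilon^2\rfloor}$ converges in law to a Brownian motion with drift $-P(B)/2$ and variance $\kappa^2=E(w_1^21_B)\ge v'P(B)$. This motion ever exceeds $x$ with probability $e^{-xP(B)/\kappa^2}\ge e^{-x/v'}$. Exceeding $x$ within a bounded time interval is an open condition on paths, so $u(x)\ge e^{-x/v'}$. Now let $v'\uparrow v$.

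(iii) A single bet $\pm\sqrt{2x}$ gains more than $x$ when $\pm w_t>\sqrt{2x}$. Choosing the sign and waiting for a favourable past gives $u(x)\ge Q(x)/2$. Hence $(z/x)Q(z)\le8u(x)$ for $x\le z<4x$.

Now let $z\ge4x$ with $q\doteq Q(z)/3>0$. For one of the two signs, say $+$, we have $P_0(w_1>\sqrt{2z})\ge q$ on a set $B$ of positive probability. Bet $a=4x/\sqrt{2z}$ after each of the first $n=\lfloor z/(4x)\rfloor$ visits to $B$. Then $n\ge z/(8x)$ and $na^2/2\le x$.

Let $w_{(1)},\dots,w_{(n)}$ be the errors bet on, and put $m_j=a\sum_{i\le j}w_{(i)}$. By Chebyshev's inequality, $P(m_j<-x)\le2v/x\le1/4$. Let $J$ be the first $j\le n$ with $m_{j-1}\ge-x$ and $w_{(j)}>\sqrt{2z}$, and let $J=\infty$ if there is none.

If $J\le n$, the gain after $J$ bets exceeds $-x+4x-x>x$. Thus $P(J\le n)\le u(x)$, and $u(x)\le1/4$ by Lemma 1. For each $j\le n$,

$$P(J=j)\ge q\,P(J\ge j,\ m_{j-1}\ge-x)\ge q/2.$$

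Therefore $u(x)\ge nq/2\ge zQ(z)/(48x)$. •

For a regular prior put $\Psi\doteq e^\psi$. Concavity gives $e^{\alpha x}\le\Psi(x)$ and $\Psi(x+x')\le\Psi(x)\Psi(x')$. For a random variable $X\ge0$, the sum $\sum_kP(X>x_k)$ lies between $E\nu(X-1)$ and $E\nu(X)$. Hence

$$\sum_kP(X>x_k)<\infty\iff E\Psi(X)<\infty.\tag{12}$$

The next lemma is of a known type (Sgibnev, 1997). We include its short proof.

**Lemma 3** *Let $Y,Y_1,Y_2,\dots$ be i.i.d. with values in $[-\infty,\infty)$. Suppose that $E\Psi(Y^+)<\infty$ and $E(e^{\alpha Y};\,Y>-\infty)<1$. Then $H\doteq\sup_{n\ge0}(Y_1+\dots+Y_n)$ satisfies $E\Psi(H)<\infty$.*

**Proof:** For $b,x\ge0$ let $\chi_b(x)\doteq\psi(x+b)-\psi(b)-\alpha x$. This function is concave, nondecreasing and zero at $0$, and it decreases to $0$ as $b\to\infty$. So $\Psi_b(x)\doteq\exp(\alpha x+\chi_b(x^+))$, with $\Psi_b(-\infty)\doteq0$, is nondecreasing and submultiplicative on $[-\infty,\infty)$.

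By dominated convergence, $\rho\doteq E\Psi_b(Y)<1$ for large $b$. Then $E\Psi_b(H)\le\sum_{n\ge0}\rho^n<\infty$. Finally, $\Psi\le\Psi(b)\Psi_b$ on $[0,\infty)$. •

**Proof of Theorem 2:** By Theorem 1, we may replace consistency by (5).

*Necessity.* For any prior on an infinite bank, (5) forces $u(x)\to0$. Lemma 2 then yields **B1** and **B2**. The finitely many terms with $x_k<8v$ are finite, since $Q^*(x)\le v/(2x)$.

Now let the prior be regular with $\alpha>0$, and let $W\ge0$ have tail function $u$. By (12), $Ee^{\alpha W}<\infty$. Lemma 2(ii) therefore gives $\alpha v<1$.

Suppose that $M(\lambda)\ge e^{\lambda^2/(2\alpha)}$ for some $\lambda\neq0$, and put $a=\lambda/\alpha$. The set $\{E_0e^{\alpha D(a,w_1)}\ge1-1/n\}$ has positive probability. Bet $a$ after each of the first $n$ visits to it. The total gain $\Gamma_n$ satisfies $Ee^{\alpha\Gamma_n}\ge(1-1/n)^n$.

On the other hand, $\Gamma_n$ has mean $-na^2/2$ and variance at most $na^2v$, so $e^{\alpha\Gamma_n}\to0$ in probability. These variables are uniformly integrable, being stochastically dominated by $e^{\alpha W}$. Hence $Ee^{\alpha\Gamma_n}\to0$. This contradiction proves **B3**.

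*Sufficiency when $\alpha=0$.* Fix a strategy. Let $\tau_0=0$, and let $\tau_j$ be the first $n>\tau_{j-1}$ with $S_n-S_{\tau_{j-1}}>2v$. Put $Y_j'\doteq S_{\tau_j}-S_{\tau_{j-1}}$ if $\tau_j<\infty$, and $Y_j'\doteq-\infty$ otherwise. Then

$$\sup_nS_n\le2v+\sup_{j\ge0}(Y_1'+\dots+Y_j').$$

Define a variable $Y$ by $P(Y=-\infty)=1/2$ and

$$P(Y>z)=\begin{cases}1/2,&z<6v,\\ \min\{1/2,\ 8Q^*(z-2v)\},&z\ge6v.\end{cases}$$

By Lemma 1, each $Y_j'$ is stochastically dominated by $Y$, conditionally on its predecessors. Successive quantile coupling gives i.i.d. copies $Y_j$ of $Y$ with $Y_j\ge Y_j'$. The law of $Y$ does not depend on the strategy, so $u(x)\le P(2v+H>x)$.

Condition **B2**, (12) and submultiplicativity give $E\Psi(Y^+)<\infty$. Lemma 3 gives $E\Psi(2v+H)<\infty$, and (12) gives (5).

*Sufficiency when $\alpha>0$.* We treat large and small bets separately. Let $\xi\ge0$ have tail function $Q$, so that it stochastically dominates $w_t^2/2$ given $\mathcal F_{t-1}$. Since $Q\le Q^*$, we have $Ee^{\alpha\xi}\le E\Psi(\xi)<\infty$.

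For $G>0$ put

$$\delta_G(z)\doteq z-\tfrac12\big((G-\sqrt{2z})^+\big)^2.$$

Then $D(a,w)\le\delta_G(w^2/2)$ whenever $|a|\ge G$. The function $\delta_G$ is nondecreasing, is at most $z$, and tends to $-\infty$ pointwise as $G\to\infty$. Fix $G$ so large that $Y\doteq\delta_G(\xi)$ has $Ee^{\alpha Y}<1$. By Lemma 3, the corresponding $H$ has $E\Psi(H)<\infty$.

Domination by $\xi$ shows that $M$ is finite, and that $M(\lambda)\le1+v\lambda^2/2+O(|\lambda|^3)$ near zero. Being convex, $M$ is continuous. So **B3** gives

$$\sup_{0<|\lambda|\le2\alpha G}2\lambda^{-2}\log M(\lambda)<1/\alpha.$$

Choose $\beta\in(\alpha,2\alpha)$ such that this supremum is at most $1/\beta$. Then, with prob. 1,

$$E_0e^{\beta D(a,w_1)}\le1\quad\text{for all }|a|\le G.\tag{13}$$

Let $X$ be exponential with rate $\beta$, and take $X$, $Y$ and $H$ independent. Define

$$\phi(z)\doteq P(H+X>z)=E\min(1,e^{\beta(H-z)}).$$

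We claim that $\phi(x-S_n)$ is a supermartingale for every strategy. Write $z=x-S_{t-1}$ and $D=D(g_t,w_t)$. The quantity $\phi(z-D)$ is a concave nondecreasing function of $e^{\beta D}$. So on $\{|g_t|\le G\}$, Jensen's inequality and (13) give $E_{t-1}\phi(z-D)\le\phi(z)$. On $\{|g_t|>G\}$, with $z$ held fixed,

$$E_{t-1}\phi(z-D)\le E\phi(z-Y)=P(Y+H+X>z)\le\phi(z),$$

because $(Y+H)^+$ has the law of $H$. This proves the claim.

Since $\phi=1$ on $(-\infty,0]$, Ville's inequality gives $u\le\phi$. As $\beta>\alpha$, we have $E\Psi(H+X)\le E\Psi(H)\,E\Psi(X)<\infty$. Now (12) gives (5).

*Replacing $Q^*$ by $Q$.* We have $Q(x)\le Q^*(x)\le E(\xi;\,\xi>x)/x$. The function $\nu$ vanishes near zero. So the growth assumption gives $\nu(2^{-j}z)\le C2^{-jq}\Psi(z)$ for all $j\ge0$ and $z>0$. Hence

$$z\sum_{k:\,x_k<z}\frac1{x_k}\le\sum_{j\ge0}2^{j+1}\nu(2^{-j}z)\le C'\Psi(z).$$

Therefore $\sum_kQ^*(x_k)\le C'E\Psi(\xi)$. By (12), this is finite when $\sum_kQ(x_k)$ is. •

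**Proof of Corollary 1:** Condition **B1** holds, and $\xi$ has the law of $w^2/2$. The five priors are regular, with $\psi(x)$ equal respectively to

$$\gamma^{-1}\log(1+x),\quad\log(1+x),\quad\gamma^{-1}\log(1+x),\quad x^{1/r},\quad x/c.$$

Only the last has a positive exponent, namely $\alpha=1/c$. The first row follows from $Q^*(x)\le v/(2x)$. In the second row, **B2** is equivalent to $\int_1^\infty Q^*<\infty$. In the last three rows, **B2** is equivalent to $E\Psi(w^2/2)<\infty$, by the final assertion of Theorem 2 and (12). •

**Proof of Corollary 2:** Sufficiency follows from Theorem 1 and the bound $u(x)\le2v/x$ of Lemma 1.

If $\sum_k1/x_k=\infty$, choose $1\le z_1<z_2<\cdots$ such that $\sum_{k:\,z_{j-1}<x_k\le z_j}1/x_k\ge2^j$, where $z_0=0$. Let $w$ be symmetric, with $P(w^2=4z_j)=2^{-j}/(4z_j)$ for $j\ge1$ and $w=0$ otherwise. Then $Ew^2=1$. Let $y_t$ be i.i.d. copies of $\sigma w$, and let module 1 predict zero. For $x_k\le z_j$ we have $Q^*(x_k)\ge2^{-j}/(4x_k)$. So **B2** fails. •

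**Proof of Theorem 3:** *Sufficiency.* In this proof put $\eta_t=\sigma_t^{-2}$, $w_t=y_t-E_{t-1}y_t$ and $g_t=y_t^\theta-E_{t-1}y_t$. Let $A_t=\{\eta_tw_t^2>1/8\}$. Split $w_t=a_t+b_t$, where

$$b_t\doteq w_t1_{A_t}-E_{t-1}(w_t1_{A_t}).$$

By **C2** and square integrability, $\sum_tP(A_t)<\infty$. So with prob. 1, only finitely many $A_t$ occur and $\sum_tP_{t-1}(A_t)<\infty$. Outside $A_t$, the Cauchy–Schwarz inequality gives

$$\eta_tb_t^2\le\big(\eta_tE_{t-1}w_t^2\big)\,P_{t-1}(A_t).$$

The first factor tends to zero, by **C2** and the Ergodic Theorem. Hence $\Lambda\doteq\sum_t\eta_tb_t^2<\infty$ with prob. 1. Note that $\Lambda$ does not depend on $\theta$.

Given $\mathcal F_{t-1}$, the variable $a_t$ is centered and lies in an interval of length $(2\eta_t)^{-1/2}$. So $E_{t-1}e^{\lambda a_t}\le e^{\lambda^2/(16\eta_t)}$. Put

$$X_n(\theta)\doteq\exp\sum_{t\le n}\eta_t(g_ta_t-g_t^2/4),\qquad V_n(\theta)\doteq\sum_{t\le n}\eta_tg_t^2.$$

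Then $X_n$ and $X_n^2e^{V_n/4}$ are supermartingales starting at 1. By the Cauchy–Schwarz inequality, $EX_n\le(Ee^{-V_n/4})^{1/2}$.

For $\theta\notin\Theta_0$, the averages of $g_t^2$ have a positive limit. Since $\eta_t$ is nonincreasing, summation by parts and **C1** give $V_n\to\infty$, and so $EX_n(\theta)\to0$. Thus $I_n\doteq\int_{\Theta\setminus\Theta_0}X_n\,d\pi$ is a nonnegative supermartingale whose mean tends to zero. It follows that $I_n\to0$ with prob. 1.

By Fubini's theorem, with prob. 1 all the $g_t$ vanish for $\pi$-almost every $\theta\in\Theta_0$. Using $gb-g^2/4\le b^2$, we conclude that

$$\frac{p_n(\Theta\setminus\Theta_0)}{p_n(\Theta_0)}=\frac1{\pi(\Theta_0)}\int_{\Theta\setminus\Theta_0}\exp\Big(\sum_{t\le n}\eta_tD(g_t,w_t)\Big)d\pi\le\frac{e^\Lambda I_n}{\pi(\Theta_0)}\to0.$$

*Necessity.* Let $\epsilon_t$ be independent fair signs, and let module 1 predict zero.

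If **C1** fails, take $y_t=\epsilon_t$ and let all other modules predict 1. The series $\sum_t\eta_t(\epsilon_t-1/2)$ converges, so $p_t^1$ has a limit smaller than 1.

If **C2** fails, then $t\eta_t$ is unbounded. For $i\ge1$ choose $n_i$ with

$$n_i\eta_{n_i}\ge4^{i+1}(i+x_{2i}+x_{2i+1}).$$

Define integers $j_i$ by $2^{j_i+1}\le2^{-i}n_i<2^{j_i+2}$. We take $n_i$ growing so fast that the $j_i$ are positive and strictly increasing.

Let $U_t$ be the number of consecutive signs $+1$ immediately before time $t$, so that $P(U_t=j)=2^{-j-1}$. Define $h>0$ by $h(j_i)^2=2^{j_i+1-i}$, and $h=1$ elsewhere. The series $y_t\doteq\epsilon_th(U_t)$ satisfies **A1**, with $Ey_t^2\le2$ and $E_{t-1}y_t=0$. Let modules $2i$ and $2i+1$ predict $\pm h(j_i)1_{\{U_t=j_i\}}$. These are functions of the signs of the last $j_i+1$ observations, and $\Theta_0=\{1\}$.

Any two of the events $\{U_t=j_i\}$, $1\le t\le n_i$, are either disjoint or independent. By Chebyshev's inequality, the probability that none occurs is at most $2^{j_i+1}/n_i\le2^{-i}$. So with prob. 1, for all large $i$, the first time $t_i\ge1$ with $U_{t_i}=j_i$ is at most $n_i$.

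Before $t_i$, modules $2i$ and $2i+1$ agree with module 1. At $t_i$ one of them predicts exactly, and its log odds against module 1 rise by

$$\eta_{t_i}h(j_i)^2/2\ge4^{-i-1}n_i\eta_{n_i}\ge i+x_{2i}+x_{2i+1}.$$

Hence $p_{t_i}^1\le e^{-i}$. The times $t_i$ are distinct, so $\liminf_tp_t^1=0$. •
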